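\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{braket}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\Or}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\Keff}{K_{\mathrm{eff}}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Var}{Var}

\title{A short proof of Heisenberg-limited Hamiltonian learning\\ for interacting bosons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Li, Tong, Ni, Gefen, and Ying showed that every coefficient of a Bose--Hubbard Hamiltonian on a bounded-degree graph can be learned to root mean squared error $\epsilon$ in total evolution time $\Or(1/\epsilon)$, whatever the number of modes. Their protocol needs only coherent states, passive linear optics, and homodyne detection, and it tolerates constant state-preparation and measurement error. We give a short, self-contained proof of this theorem. All coefficients are read from one- and two-particle energies through a homodyne statistic of modulus one. The effect of random phase shifts is analyzed through the mean propagator, which is exactly diagonal, and the frequency estimator is a telescoping sum. The argument also lowers the dependence of the evolution time on the degree, and of the number of control pulses on the number of modes, from quadratic to linear.
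\end{abstract}

\section{Introduction}

Calibrating a quantum device or operating a quantum sensor often comes down to \emph{Hamiltonian learning}: estimating the coefficients of $H$ from access to $e^{-\ii Ht}$. Repeating short experiments gives precision $\epsilon$ in total evolution time of order $\epsilon^{-2}$, the standard quantum limit. The Heisenberg limit $\epsilon^{-1}$ calls for long coherent evolution, during which a many-body system tends to spread local information out of reach. For spin systems, Huang, Tong, Fang, and Su \cite{HTFS} overcame this by inserting random gates that reshape $H$ into a sum of non-interacting pieces.

Li, Tong, Ni, Gefen, and Ying \cite{LTNGY} obtained the corresponding theorem for the Bose--Hubbard model, where both the Hamiltonian and the measured quadratures are unbounded. Much of their proof deals with this unboundedness. They truncate the quadratures, compare the signals from two coherent amplitudes, and propagate three kinds of error through a logarithm and an arcsine. They justify the reshaping by estimating double commutators of unbounded operators with the evolving state.

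Other protocols treat more general bosonic Hamiltonians, but with different guarantees or resources. The one in \cite{MBCWR} works at the standard quantum limit. The one in \cite{MBGTWR} reaches the Heisenberg limit with engineered dissipation and ancilla qubits, and rests on an adiabatic theorem for unbounded Lindbladians. The one in \cite{HZL} uses displacements and ancilla-controlled evolution. With only the operations allowed in \cite{LTNGY}, the original proof is the only one we know of.

In this work we prove the theorem of \cite{LTNGY} with the same operations and the same error model. Three observations shorten the proof. First, if $x$ is the outcome of a homodyne measurement at a random angle $\phi$, then the mean of $e^{\ii(x+p\phi)}$ in a weak coherent state is dominated by a term that rotates at the $p$-particle energy. There is nothing to truncate or invert, and the higher energies never have to be computed. Second, if the phase of \emph{every} mode is randomized, then the mean of the propagator is diagonal in the Fock basis at any step size. The reshaping error then reduces to a scalar inequality, and any matching of the graph can be probed in parallel. Third, the error of robust phase estimation obeys an exact telescoping identity, which replaces the induction over confidence intervals.

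Several ingredients come from earlier work. The overall plan, the random phase shifts, the use of a weak coherent state to find $\omega_i$, and the beam splitter that turns a hopping coefficient into a frequency are from \cite{LTNGY}. Energy expectations also serve as the basic measured quantity in \cite{MFPT,MBGTWR,ST}. Weighting homodyne data by $e^{\ii p\phi}$ is standard in optical tomography \cite{LPD}. Controlling a random unitary channel by its mean unitary is the idea of the mixing lemma \cite{Campbell,Hastings}, applied to random product formulas in \cite{CHKT}, and the link between random decoupling \cite{VK} and the Zeno effect is developed in \cite{HBY}. The frequency estimator and its sampling schedule are those of \cite{Higgins,KLY,BG}, written in closed form. None of these results is used as a black box. Beyond elementary facts, the proof needs only Hoeffding's inequality.

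\section{Results}

Consider $N$ bosonic modes on the vertices of a known graph with maximum degree at most $D\geq1$. The Hamiltonian has one term for each edge and one for each vertex:
\begin{equation}\label{eq:H}
H=\sum_{\text{edges }\{i,j\}}\bigl(h_{ij}b_i^\dagger b_j+h_{ji}b_j^\dagger b_i\bigr)
+\sum_i\Bigl(\omega_i n_i+\frac{\xi_i}{2}n_i(n_i-1)\Bigr).
\end{equation}
Here $n_i=b_i^\dagger b_i$, $h_{ji}=h_{ij}^*$, the $\omega_i$ and $\xi_i$ are real, and $|h_{ij}|,|\omega_i|,|\xi_i|\leq1$. Each sector of fixed total particle number is finite-dimensional and invariant under $H$, and $e^{-\ii Ht}$ is defined sector by sector.

An \emph{experiment} prepares a product of coherent states, interleaves evolution under $H$ with phase shifters and beam splitters, and ends with homodyne measurements. State-preparation and measurement (SPAM) error is modeled by unknown channels $\mathcal{E}_1$, acting just after preparation, and $\mathcal{E}_2$, acting just before measurement. The \emph{total evolution time} is the time spent under $H$, summed over all experiments. The root mean squared error (RMSE) of an estimate $\hat\lambda$ of $\lambda$ is $(\E|\hat\lambda-\lambda|^2)^{1/2}$.

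The following is the main result of \cite[Section~2]{LTNGY}, with an explicit SPAM threshold and explicit dependence on $D$.

\begin{thm}\label{thm:main}
Let $0<\epsilon\leq1$, and suppose that $\|\mathcal{E}_1-\mathcal{I}\|_\diamond+\|\mathcal{E}_2-\mathcal{I}\|_\diamond\leq0.01$, where $\mathcal{I}$ is the identity channel. There is a non-adaptive protocol that estimates each $h_{ij}$, $\omega_i$, and $\xi_i$ with RMSE at most $\epsilon$, using
\begin{enumerate}
\item total evolution time $\Or(D/\epsilon)$;
\item $\Or(D\log^2(2/\epsilon))$ experiments, with $\Or(N)$ arithmetic operations of post-processing per experiment;
\item $\Or(D^2Nt^2)$ layers of gates in an experiment with evolution time $t$.
\end{enumerate}
All implied constants are absolute.
\end{thm}

We first explain what is measured on one mode and on two modes. We then give the protocol and prove the theorem.

\subsection{Learning a single oscillator}

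Robust frequency estimation needs a signal that is accurate only up to a constant. We use the following form, proved in Appendix~\ref{app:frequency}. Throughout, $t_\ell=2^{\ell-2}$ and $m=2\cdot10^6$. We have not optimized the constants.

\begin{lem}\label{lem:frequency}
Let $\lambda\in[-3,3]$, $\gamma\geq0.03$, and $L\geq1$. Suppose that for each $\ell=1,\dots,L$ we have $m(L-\ell+1)$ independent samples of a complex random variable $Y(t_\ell)$ satisfying
\begin{equation}\label{eq:signal}
|Y(t_\ell)|\leq1,\qquad \bigl|\E Y(t_\ell)-\gamma e^{-\ii\lambda t_\ell}\bigr|\leq\tfrac34\gamma .
\end{equation}
Then the estimate $\hat\lambda$ in \eqref{eq:estimator}, computed from the $L$ sample means, has RMSE at most $16/t_L$.
\end{lem}

To produce such a signal we always use the same coherent state,
\[
\ket{\alpha}=\sum_{k\geq0}c_k\ket{k},\qquad c_k=e^{-\alpha^2/2}\frac{\alpha^k}{\sqrt{k!}},\qquad \alpha=\frac13,
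\]
and the same quadrature, normalized as $P=\ii(b^\dagger-b)$.

\begin{lem}\label{lem:signal}
Let $E(0)=0$, and let $E(1),E(2),\dots$ be arbitrary real numbers. Draw $\phi$ uniformly from $[0,2\pi]$, and let $x$ be the outcome of measuring $P$ in the state $e^{-\ii\phi n}e^{-\ii tE(n)}\ket{\alpha}$. Then for $p\in\{1,2\}$ and all $t$,
\[
\bigl|\E\,e^{\ii(x+p\phi)}-\gamma_p e^{-\ii tE(p)}\bigr|\leq0.28\,\gamma_p,
\qquad\text{where }\gamma_p=e^{-\alpha^2-1/2}\frac{\alpha^p}{p!}>0.03 .
\]
\end{lem}

\begin{proof}
Given $\phi$, the mean of $e^{\ii x}$ is the expectation of the unitary $e^{\ii P}$, which is the absolutely convergent sum
\[
\sum_{k,k'\geq0}c_kc_{k'}\,e^{\ii(k-k')\phi}\,e^{\ii t(E(k)-E(k'))}\bra{k}e^{\ii P}\ket{k'} .
\]
Multiplying by $e^{\ii p\phi}$ and averaging over $\phi$ keeps only the terms with $k'=k+p$. The vector $e^{-\ii P}\ket0=e^{b^\dagger-b}\ket0$ is the coherent state of amplitude $1$, so $\bra0e^{\ii P}\ket p=(e\,p!)^{-1/2}$. Hence the term $k=0$ equals $\gamma_pe^{-\ii tE(p)}$. Since $(k+p)!\geq k!\,p!$, the other terms have total modulus at most
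\[
\sum_{k\geq1}c_kc_{k+p}\leq c_0c_p\sum_{k\geq1}\frac{\alpha^{2k}}{k!}
=\gamma_p\sqrt{e\,p!}\,\bigl(e^{1/9}-1\bigr).
\]
Finally, $\sqrt{2e}\,(e^{1/9}-1)<0.28$ and $\gamma_1>\gamma_2=e^{-11/18}/18>0.03$.
\end{proof}

An isolated mode $i$ has energies $E_i(k)=\omega_ik+\xi_ik(k-1)/2$. The two lemmas therefore give access to
\begin{equation}\label{eq:single}
E_i(1)=\omega_i,\qquad E_i(2)=2\omega_i+\xi_i .
\end{equation}

\subsection{Learning a pair of coupled oscillators}

A hopping coefficient appears in the energy of one particle shared between two modes. For an edge $\{i,j\}$ with $i<j$, and for $s\in\{1,-\ii\}$, take the balanced beam splitter
\[
W_{ij}=\exp\Bigl(\frac\pi4\bigl(s\,b_j^\dagger b_i-s^*b_i^\dagger b_j\bigr)\Bigr),
\qquad W_{ij}\ket{1,0}=\frac{\ket{1,0}+s\ket{0,1}}{\sqrt2}.
\]
Let $H_{ij}$ be the sum of the three terms of \eqref{eq:H} supported in $\{i,j\}$. When $i$ is paired with $j$, we define its energies to be $E_i(k)=\bra{k,0}W_{ij}^\dagger H_{ij}W_{ij}\ket{k,0}$. Then $E_i(0)=0$, and since the quartic terms vanish on one-particle states,
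\begin{equation}\label{eq:pair}
E_i(1)=\frac{\omega_i+\omega_j}{2}+\Re(s\,h_{ij}).
\end{equation}
The last term is $\Re h_{ij}$ for $s=1$ and $\Im h_{ij}$ for $s=-\ii$. Lemma~\ref{lem:signal} allows arbitrary higher energies, so we need not compute them.

\subsection{Learning all $N$ modes}

A \emph{setting} is a matching of the graph together with a choice of $s$. It partitions the modes into \emph{clusters}: the matched pairs and the remaining single modes. Let $A$ consist of the smallest vertex of each cluster, and for $i\in A$ let $E_i$ be the energy function of its cluster, as defined above. Let $W$ be the product of the $W_{ij}$ over the matching, and put $K=W^\dagger HW$. We can implement $e^{-\ii K\tau}$ as $W^\dagger e^{-\ii H\tau}W$.

An experiment with evolution time $t$ and $r$ steps runs as follows.
\begin{enumerate}
\item Prepare the product state $\ket\psi$ with $\ket\alpha$ on each mode of $A$ and the vacuum elsewhere.
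\item Apply
\begin{equation}\label{eq:V}
V=\bigl(U_r^\dagger e^{-\ii Kt/r}U_r\bigr)\cdots\bigl(U_1^\dagger e^{-\ii Kt/r}U_1\bigr),
\end{equation}
where $U_1,\dots,U_r$ are independent copies of $U=\exp(-\ii\sum_{i=1}^N\theta_in_i)$, and the $\theta_i$ are independent and uniform on $[0,2\pi]$.
\item Draw a uniform angle $\phi$. On each $i\in A$, apply $e^{-\ii\phi n_i}$ and measure $P_i$, with outcome $x_i$. Record $Y_{i,p}(t)=e^{\ii(x_i+p\phi)}$ for $p=1,2$.
\end{enumerate}

The effective Hamiltonian $\Keff$ is the diagonal part of $K$ in the Fock basis $\ket{\bk}=\ket{k_1,\dots,k_N}$. The state $\ket\psi$ involves only $\bk$ supported on $A$. For such $\bk$, the state $W\ket{\bk}$ is a product over clusters, with exactly $k_i$ particles in the cluster of $i\in A$. A hopping term between two clusters changes these numbers, so its expectation vanishes. Therefore $\bra{\bk}K\ket{\bk}=\sum_{i\in A}E_i(k_i)$, and
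\begin{equation}\label{eq:product}
\ket{\psi_t}:=e^{-\ii t\Keff}\ket\psi=\bigotimes_{i\in A}e^{-\ii tE_i(n_i)}\ket\alpha\;\otimes\;\bigotimes_{j\notin A}\ket0 .
\end{equation}
Every mode of $A$ thus evolves as in Lemma~\ref{lem:signal}. The next lemma, proved in Section~\ref{sec:methods} and Appendix~\ref{app:deviation}, says that the actual state is close to \eqref{eq:product} in trace norm.

\begin{lem}\label{lem:deviation}
There is an absolute constant $C$ such that, in every setting,
\[
\Bigl\|\E\bigl[V\ket\psi\!\bra\psi V^\dagger\bigr]-\ket{\psi_t}\!\bra{\psi_t}\Bigr\|_1\leq\frac{CD^2Nt^2}{r}.
\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $r=\lceil250\,CD^2Nt^2\rceil$. Given $\phi$, removing the two SPAM channels changes the measured state by at most $0.01$ in trace norm. Replacing the output of step~2 by \eqref{eq:product} then changes it by at most $0.004$. The conditional mean of $Y_{i,p}(t)$ is the expectation of the unitary $e^{\ii p\phi}e^{\ii P_i}$, so it changes by at most $0.014$ in total. By Lemma~\ref{lem:signal},
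\[
\bigl|\E Y_{i,p}(t)-\gamma_pe^{-\ii tE_i(p)}\bigr|\leq0.28\,\gamma_p+0.014\leq\tfrac34\gamma_p ,
\]
which is condition \eqref{eq:signal}.

Each edge meets at most $2D-2$ others, so greedy coloring splits the edges into at most $2D-1$ matchings. Use each of them with both values of $s$, and use the empty matching once. This makes at most $4D-1$ settings. Let $L$ be the least integer with $t_L\geq48/\epsilon$. In each setting, and for each $\ell=1,\dots,L$, run $m(L-\ell+1)$ independent experiments with evolution time $t_\ell$.

The energies \eqref{eq:single} all occur for the empty matching, and the energies \eqref{eq:pair} all occur in the other settings. They lie in $[-3,3]$, so Lemma~\ref{lem:frequency} estimates each with RMSE at most $\epsilon/3$. Now solve \eqref{eq:single} and \eqref{eq:pair} for the coefficients. By the triangle inequality in $L^2$, which needs no independence, the RMSE is at most $\epsilon/3$ for $\omega_i$, at most $\epsilon$ for $\xi_i$, and at most $2\epsilon/3$ for each of $\Re h_{ij}$ and $\Im h_{ij}$. For $h_{ij}$ it is therefore at most $2\sqrt2\,\epsilon/3<\epsilon$.

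Each setting uses $mL(L+1)/2=\Or(\log^2(2/\epsilon))$ experiments and evolution time
\[
m\sum_{\ell=1}^L(L-\ell+1)\,2^{\ell-L}\,t_L\leq4m\,t_L=\Or(1/\epsilon).
\]
Forming the sample means and evaluating \eqref{eq:estimator} takes $\Or(N)$ operations per experiment. An experiment has $\Or(r)$ layers of gates, and $r=\Or(D^2Nt^2)$ because $t\geq t_1=1/2$.
\end{proof}

\section{Discussion}

In the protocol above, one kind of experiment and one signal bound serve for all three families of coefficients. The size of the unbounded terms of $H$ matters in a single place, Appendix~\ref{app:deviation}, where it contributes a moment of a Poisson variable.

Two bounds improve along the way. We use $\Or(D)$ settings, whereas the distance-two coloring in \cite[Appendix~D]{LTNGY} gives $\Or(D^2)$. The deviation from the effective dynamics is $\Or(Nt^2/r)$ at fixed degree, whereas \cite[Appendix~E]{LTNGY} obtains $\Or(N^2t^2/r)$ for the pulses used there. The price is a constant factor in the gates per pulse: on a matched pair we apply two fixed beam splitters with phase shifts between them, in place of one random beam splitter.

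The pulse rate $r/t$ still grows with both $N$ and $1/\epsilon$. For qubits, the growth with $1/\epsilon$ can be removed up to logarithmic factors \cite{ST}. It would be interesting to remove either dependence for bosons by an argument of comparable length.

\section{Methods}
\label{sec:methods}

\subsection{Averaging the propagator over random phases}

The mean of $V$ can be computed exactly, and it controls the averaged state. This step uses only that $K$ is Hermitian on each sector of fixed particle number. Write
\[
\mu_{\bk}=\bra{\bk}K\ket{\bk},\qquad \sigma_{\bk}^2=\bra{\bk}(K-\mu_{\bk})^2\ket{\bk}
\]
for the mean and variance of the energy in a Fock state, so that $\Keff\ket{\bk}=\mu_{\bk}\ket{\bk}$.

\begin{lem}\label{lem:mean}
For any unit vector $\ket\psi=\sum_{\bk}a_{\bk}\ket{\bk}$, with $\ket{\psi_t}=e^{-\ii t\Keff}\ket\psi$ and $V$ as in \eqref{eq:V},
\[
\Bigl\|\E\bigl[V\ket\psi\!\bra\psi V^\dagger\bigr]-\ket{\psi_t}\!\bra{\psi_t}\Bigr\|_1
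\leq\frac{2t^2}{r}\Bigl(\sum_{\bk}|a_{\bk}|^2\sigma_{\bk}^4\Bigr)^{1/2}.
\]
\end{lem}

\begin{proof}
Conjugation by $U$ multiplies the $(\bk',\bk)$ entry of an operator by $e^{\ii\theta\cdot(\bk'-\bk)}$, which has mean zero unless $\bk'=\bk$. The $r$ factors of $V$ are independent, so $\E V$ is diagonal:
\[
(\E V)\ket{\bk}=e^{-\ii t\mu_{\bk}}z_{\bk}^{\,r}\ket{\bk},\qquad
z_{\bk}=\bra{\bk}e^{-\ii(K-\mu_{\bk})t/r}\ket{\bk}.
\]
Apply $|e^{-\ii y}-1+\ii y|\leq y^2/2$ to the eigenvalues of $(K-\mu_{\bk})t/r$ in the sector of $\ket{\bk}$. The linear term has expectation zero, so $|z_{\bk}-1|\leq t^2\sigma_{\bk}^2/(2r^2)$. Also $|z_{\bk}|\leq1$, so $|z_{\bk}^{\,r}-1|\leq r|z_{\bk}-1|$. The random vector $\ket\delta=V\ket\psi-\ket{\psi_t}$ therefore satisfies
\[
\|\E\delta\|=\Bigl(\sum_{\bk}|a_{\bk}|^2\,|z_{\bk}^{\,r}-1|^2\Bigr)^{1/2}
\leq\frac{t^2}{2r}\Bigl(\sum_{\bk}|a_{\bk}|^2\sigma_{\bk}^4\Bigr)^{1/2}.
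\]
Both $\psi_t$ and $\psi_t+\delta$ are unit vectors, so $\E\|\delta\|^2=-2\Re\langle\psi_t|\E\delta\rangle\leq2\|\E\delta\|$. The operator to be bounded is $\E\bigl[\ket\delta\!\bra{\psi_t}+\ket{\psi_t}\!\bra\delta+\ket\delta\!\bra\delta\bigr]$. Its trace norm is at most $2\|\E\delta\|+\E\|\delta\|^2\leq4\|\E\delta\|$.
\end{proof}

\appendix

\section{Robust frequency estimation in closed form}
\label{app:frequency}

Write $[y]$ for the representative of $y$ modulo $2\pi$ in $(-\pi,\pi]$. Let $Z_\ell$ be the mean of the samples of $Y(t_\ell)$. Put $\vartheta_0=0$ and $\vartheta_\ell=-\arg Z_\ell$ for $\ell\geq1$, with $\arg0=0$. The estimator is
\begin{equation}\label{eq:estimator}
\hat\lambda=\sum_{\ell=1}^L\frac{[\vartheta_\ell-2\vartheta_{\ell-1}]}{t_\ell}.
\end{equation}
We use Hoeffding's inequality \cite{Hoeffding} in the following form: the average of $M$ independent random variables in $[-1,1]$ differs from its expectation by $u$ or more with probability at most $2e^{-Mu^2/2}$.

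\begin{proof}[Proof of Lemma~\ref{lem:frequency}]
Let $\Delta_\ell=[\vartheta_\ell-\lambda t_\ell]$ be the phase error at time $t_\ell$. In particular $\Delta_0=-\lambda t_0$ and $|\Delta_0|\leq3/4<\pi/3$. Since $t_\ell=2t_{\ell-1}$, we have
\[
[\vartheta_\ell-2\vartheta_{\ell-1}]=\Delta_\ell-2\Delta_{\ell-1}+2\pi w_\ell
\]
for an integer $w_\ell$ with $|w_\ell|\leq2$. This integer is zero whenever $|\Delta_\ell|$ and $|\Delta_{\ell-1}|$ are both less than $\pi/3$. After division by $t_\ell$ the phase errors telescope, and we get the identity
\begin{equation}\label{eq:telescope}
\hat\lambda-\lambda=\frac{\Delta_L}{t_L}+2\pi\sum_{\ell=1}^L\frac{w_\ell}{t_\ell}.
\end{equation}

Let $\ell\geq1$. If $|Z_\ell-\E Z_\ell|<\gamma/10$, then \eqref{eq:signal} gives $|Z_\ell-\gamma e^{-\ii\lambda t_\ell}|<0.85\,\gamma<\gamma\sin(\pi/3)$, and hence $|\Delta_\ell|<\pi/3$. Apply Hoeffding's inequality to the real and imaginary parts of $Z_\ell$, with $u=\gamma/(10\sqrt2)$. Since $m\gamma^2/400\geq4.5>\ln64$,
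\[
\Pr\bigl(|\Delta_\ell|\geq\pi/3\bigr)\leq4e^{-m(L-\ell+1)\gamma^2/400}\leq16^{-(L-\ell+1)} .
\]
Thus $\E w_\ell^2\leq4\Pr(w_\ell\neq0)\leq8\cdot16^{-(L-\ell+1)}\leq16^{-(L-\ell)}$. The triangle inequality in $L^2$, applied to \eqref{eq:telescope}, now gives
\[
\bigl(\E|\hat\lambda-\lambda|^2\bigr)^{1/2}
\leq\frac{\pi}{t_L}+\frac{2\pi}{t_L}\sum_{\ell=1}^L2^{L-\ell}\,4^{-(L-\ell)}
\leq\frac{5\pi}{t_L}<\frac{16}{t_L}.\qedhere
\]
\end{proof}

\section{Distance to the effective dynamics}
\label{app:deviation}

By Lemma~\ref{lem:mean}, it remains to bound the variance of a local Hamiltonian in a product state.

\begin{proof}[Proof of Lemma~\ref{lem:deviation}]
Fix $\bk$ supported on $A$. Then $\sigma_{\bk}^2$ is the variance of $H$ in the state $W\ket{\bk}$, which is a product over clusters. Write $H=\sum_TT$, where $T$ runs over the at most $(D+1)N$ edge and vertex terms in \eqref{eq:H}.

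Let $q_T$ be the number of particles in the one or two clusters that $T$ meets. The term $T$ conserves this number, and on the corresponding subspace its norm is at most $q_T^2$. Indeed, a vertex term has norm at most $q_T+q_T(q_T-1)/2$, and an edge term satisfies $\pm T\leq n_i+n_j\leq q_T$. Hence $\Var T\leq q_T^4$.

Two terms that meet no common cluster are uncorrelated. The clusters met by $T$ contain at most four vertices, so at most $4(D+1)$ terms $T'$, including $T$ itself, can be correlated with $T$. Each covariance has modulus at most $(\Var T+\Var T')/2$, and therefore
\[
\sigma_{\bk}^2\leq4(D+1)\sum_Tq_T^4 .
\]

Now draw $\bk$ with probability $|a_{\bk}|^2$, where $a_{\bk}$ are the amplitudes of the initial state. The $k_i$ with $i\in A$ are independent Poisson variables of mean $\alpha^2$, so each $q_T$ is Poisson with mean at most $2\alpha^2=2/9$. Let $Q$ be Poisson with mean $2/9$. The triangle inequality in $L^2$ gives
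\[
\Bigl(\sum_{\bk}|a_{\bk}|^2\sigma_{\bk}^4\Bigr)^{1/2}\leq4(D+1)^2N\,(\E Q^8)^{1/2}.
\]
Since $D+1\leq2D$, Lemma~\ref{lem:mean} yields the claim with $C=32\,(\E Q^8)^{1/2}$.
\end{proof}

\end{document}
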